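# Weighted least squares estimation of tail dependence without restrictions on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail dependence parameters can be estimated by matching the empirical stable tail dependence function to a parametric one through continuous updating weighted least squares. The method is meant for high dimensions, but its asymptotic theory keeps the dimension $d$ fixed. We show that the known normal limit remains valid however fast $d$ and the number of matched values grow. Under weak dependence between most pairs of variables, the standard deviation drops from order $k^{-1/2}$ to order $(kd)^{-1/2}$, where $k$ is the number of extremes per variable. We compute a bias of order $1/k$, caused by the ranks and by the updating of the weights. Unless this bias vanishes, the centred normal limit holds at the faster rate if and only if $d=o(k)$. A recentred estimator removes this restriction and has the same asymptotic variance. It is asymptotically normal even if $k$ is fixed or the tail dependence function has no partial derivatives. The weak dependence condition involves only bivariate probabilities. The results are worked out for Brown–Resnick processes on growing grids.

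## 1 Introduction

Storms, floods and market crashes affect many locations or assets at once. The data used to study them often contain more variables than there are extreme observations per variable. Dependence between such extremes is described by the stable tail dependence function $\ell$ (Huang, 1992; Drees and Huang, 1998). In high dimensions, $\ell$ is usually modelled parametrically and the unknown margins are eliminated by taking ranks.

Rank-based minimum distance estimators were developed by Einmahl et al. (2012, 2016) and Lalancette et al. (2021). Our starting point is the estimator of Einmahl, Kiriliouk and Segers (2018), henceforth EKS, which compares empirical and parametric values of $\ell$ at $q$ points. Their Theorems 2.1 and 2.2 show that it exists, is unique and is asymptotically normal at rate $\sqrt k$, for fixed $d$ and $q$. Yet their simulations go up to $d=150$, and their application has $q=1140$ and $k=40$.

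Two earlier lines of work let the dimension grow. Bücher et al. (2026) linearize the empirical tail dependence function uniformly over many low-dimensional margins, allowing $\log d=o(k^{1/3})$, and derive normal approximations at rate $\sqrt k$, also for M-estimators. On the scale of the estimator, their remainder bound is of order $k^{-3/4}$ up to logarithms. Averaging it cannot resolve errors of order $(kd)^{-1/2}$ once $d$ exceeds $\sqrt k$. Buhl and Klüppelberg (2019) obtain increasing-domain limits for least squares estimators based on the extremogram. They treat strictly stationary mixing processes with one common threshold, so that no site-specific margins are estimated.

Our aim is a limit theory with $d$ unknown margins and no condition linking $d$ to $k$. We prove three things.

1. The theorems of EKS, with the empirical tail dependence function as initial estimator, hold for arbitrary sequences $d$ and $q$ and arbitrary dependence between the variables.
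2. If the $q$ matched values behave like $\nu$ independent ones, the error of the estimator is a normal term of order $(k\nu)^{-1/2}$ plus an explicit bias of order $1/k$. This gives the sharp condition $\nu=o(k)$.
3. A recentred estimator is asymptotically normal at rate $\sqrt{k\nu}$ without this condition. If $\nu\to\infty$, it needs neither $k\to\infty$ nor differentiability of $\ell$ in its argument.

Throughout, the observations are independent and the number of parameters is fixed. Unlike EKS, we do not treat other initial estimators.

The bias is an incidental parameter effect (Neyman and Scott, 1948), and similar thresholds occur in panel models (Hahn and Newey, 2004). Recentring at a finite-sample expectation is the idea of indirect inference (Gouriéroux et al., 1993, 2010); see Oh and Patton (2013) for simulated rank moments in copula models. For $k=1$, our statistics count the concurrent extremes of Dombry et al. (2018). The main new tool is an exact formula for the effect of one observation on the empirical tail dependence function. It gives a covariance inequality for ranks, in the spirit of Newman (1980), and controls the recentring function uniformly in $k$.

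Section 2 contains the estimators and their limit theory, and Section 3 treats two models. The proofs are in the appendix.

## 2 Inference in growing dimension

### 2.1 Setup

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with distribution function $F$ and continuous margins $F_1,\dots,F_d$. Put $U_{ij}=1-F_j(X_{ij})$ and
$$H(u)=\mathbb P[U_{1j}\le u_j\text{ for some }j],\qquad \ell(x)=\lim_{t\downarrow0}t^{-1}H(tx).$$
We assume that $\ell=\ell(\cdot\,;\theta_0)$ belongs to a family of tail dependence functions indexed by $\Theta\subset\mathbb R^p$. Such functions are homogeneous, non-decreasing, 1-Lipschitz in each coordinate and bounded below by $\max_jx_j$. The extreme value copula with parameter $\theta$ corresponds to
$$H_\theta(u)=1-\exp\{-\ell(-\log(1-u);\theta)\},$$
where the logarithm is taken componentwise.

We fix $p$, $\Theta$, $\theta_0$, a closed ball $\Theta_0\subset\Theta$ of positive radius centred at $\theta_0$, and a constant $K\ge2$. Everything else may depend on $n$. The positive integer $k$ satisfies $k/n\to0$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. The vector $x_I$ is $x$ with the coordinates outside $I$ set to zero, and vectors indexed by $I$ are extended by zeros.

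The points $c_1,\dots,c_q\in[0,\infty)^d$ at which $\ell$ is matched satisfy the following condition.

**(A1)** The support $J_m$ of $c_m$ has between 2 and $K$ elements. The non-zero coordinates of $c_m$ lie in $[1/K,K]$ and are integer multiples of $1/k$.

To measure the accuracy of the tail model, define
$$\|G\|_*=\sup_u\frac{|G(u)|}{w(u)},\qquad w(u)=|u|\exp\Bigl(\frac{n|u|}{4k}\Bigr),$$
where $u\ne0$ ranges over the points of the unit cube with at most $2K$ non-zero coordinates. Put
$$\delta_n=\|H-\ell\|_*,\qquad\delta_n^*=\|H-H_{\theta_0}\|_*.$$
The usual second-order condition, $|H(u)-\ell(u)|\le K|u|^{1+\kappa}$ for these $u$, gives $\delta_n=O((k/n)^\kappa)$. Since $H_{\theta_0}(u)-\ell(u)=O(|u|^2)$, we have $|\delta_n-\delta_n^*|=O(k/n)$. If $F$ has an extreme value copula, then $\delta_n^*=0$.

To measure dependence between variables, let
$$\chi_{jj'}=\lim_{t\downarrow0}t^{-1}\mathbb P[U_{1j}\le t,U_{1j'}\le t],\qquad \psi_{jj'}(s,t)=\mathbb P[U_{1j}\le s,U_{1j'}\le t]+st.$$
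Recall that $X_1$ is *associated* if any two bounded non-decreasing functions of it have non-negative covariance. In that case $+st$ may be replaced by $-st$, for all pairs simultaneously. With either definition, $\chi_{jj'}\le\|\psi_{jj'}\|_*\le2$. Put
$$\tau_{ml}=\sum_{j\in J_m}\sum_{j'\in J_l}\|\psi_{jj'}\|_*.$$
Then $\tau_{ml}\le2K^2$, and $\tau_{ml}\ge1$ if $J_m\cap J_l\neq\emptyset$. The effective number of independent points is a sequence $\nu=\nu_n\ge1$ with the following property.

**(D)** $\ \lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\omega_n(\varepsilon)=0$, where $\omega_n(\varepsilon)=(\nu/q)\max_m\sum_{l=1}^q\min(\tau_{ml},\varepsilon)$.

**Proposition 2.1.** *Condition (D) always holds with $\nu=1$. Suppose that each $j$ belongs to at most $K$ of the sets $J_m$ and that*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\max_j\sum_{j'}\min(\chi_{jj'},\varepsilon)=0.\tag{2.1}$$
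*Then (D) holds with $\nu=q$ if $F$ has an extreme value copula, and also for any $F$ with $d(\delta_n+k/n)\to0$.*

For a stationary model on a lattice, (2.1) follows from summability of the tail dependence coefficients.

### 2.2 The two estimators

Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. Define $\widehat L,L(\theta)\in\mathbb R^q$ by
$$\widehat L_m=\frac1k\sum_{i=1}^n\mathbf 1\{R_{ij}>n+\tfrac12-kc_{mj}\text{ for some }j\},\qquad L_m(\theta)=\ell(c_m;\theta).$$
Given symmetric weight matrices $\Omega(\theta)$, the estimator $\widehat\theta$ of EKS minimizes
$$f(\theta)=D(\theta)^T\Omega(\theta)D(\theta),\qquad D(\theta)=\widehat L-L(\theta).$$

Now let $L^*(\theta)$ be the expectation of $\widehat L$ when $H=H_\theta$, for the same $n$ and $k$. Each coordinate of $L^*(\theta)$ involves at most $K$ variables, so the cost of evaluating it does not depend on $d$. Let $\dot L(\theta)$ be the derivative of $L$ and put $A(\theta)=\Omega(\theta)\dot L(\theta)$. The *recentred estimator* $\widetilde\theta$ solves the weighted normal equations
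$$A(\theta)^T\{\widehat L-L^*(\theta)\}=0.\tag{2.2}$$
Here the weights are still updated, but they are not differentiated. Matrices written without an argument are evaluated at $\theta_0$.

### 2.3 Consistency and limit distributions

Below, boundedness and equicontinuity refer to families indexed by $n$ and $m$. The next condition is a uniform version of the assumptions of EKS on $L$ and $\Omega$. It follows from theirs if the model, points and weights do not depend on $n$.

**(A2)**

- For every $\varepsilon>0$, $\liminf_n\inf_{|\theta-\theta_0|>\varepsilon}q^{-1}\|L(\theta)-L(\theta_0)\|^2>0$.
- On $\Theta_0$, the $L_m$ have bounded, equicontinuous derivatives of orders one and two. The eigenvalues of $q^{-1}\dot L^T\dot L$ are at least $1/K$.
- The eigenvalues of $\Omega(\theta)$ are at least $1/K$ on $\Theta$. On $\Theta_0$, the map $\Omega$ is twice continuously differentiable, and it and its first and second partial derivatives have $\|\cdot\|_\infty\le K$.

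Let $\mathcal C_m=\{x\in\mathbb R^{J_m}:|x-c_m|\le1/(2K)\}$. For $i=1,2$, some statements use the following condition.

**(S$_i$)** On $\mathcal C_m$, the function $\ell$ has bounded, equicontinuous partial derivatives up to order $i$.

Under (S$_1$), let $\Sigma$ and $M$ be the covariance matrices of EKS:
$$\Sigma_{ml}=\mathbb E[B(c_m)B(c_l)],\qquad M=(A^T\dot L)^{-1}A^T\Sigma A(A^T\dot L)^{-1}.$$
Here $B(c)=W(c)-\sum_{j:c_j>0}\dot\ell_j(c)W(c_{\{j\}})$, and $W$ is a centred Gaussian process with covariance $\ell(x)+\ell(y)-\ell(x\vee y)$. Under (S$_2$), with $e_j$ the $j$th unit vector, define
$$\beta_m=\frac12\sum_{j,j'\in J_m}\ddot\ell_{jj'}(c_m)\{c_{mj}+c_{mj'}-\ell(c_{mj}e_j\vee c_{mj'}e_{j'})\},\qquad\zeta_i=\operatorname{tr}\Bigl(\Sigma\frac{\partial\Omega}{\partial\theta_i}\Bigr),$$
$$b_n=(A^T\dot L)^{-1}\bigl(A^T\beta-\tfrac12\zeta\bigr).$$

We write $\xi_n\approx\mathcal N(0,M_n)$ if $M_n$ is bounded and $\xi_n\xrightarrow{d}\mathcal N(0,M_\infty)$ along every subsequence on which $M_n\to M_\infty$. If the eigenvalues of $M_n$ stay away from zero, this means $M_n^{-1/2}\xi_n\xrightarrow{d}\mathcal N(0,I)$.

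**Theorem 2.2 (Existence, uniqueness and consistency).** *Assume (A1), (A2), $k\to\infty$ and $\delta_n\to0$. Then $f$ has a unique minimizer $\widehat\theta$ with probability tending to one, and $\widehat\theta\xrightarrow{p}\theta_0$.*

**Theorem 2.3 (Asymptotic normality and its range).** *Assume in addition (D) and $\sqrt{k\nu}\,\delta_n\to0$.*

*(i) If $\nu=1$ and (S$_1$) holds, then $\sqrt k(\widehat\theta-\theta_0)\approx\mathcal N(0,M)$.*

*(ii) If (S$_2$) holds, then $b_n$ is bounded and*
$$\sqrt{k\nu}\,(\widehat\theta-\theta_0)=\xi_n+\sqrt{\nu/k}\;b_n+o_p\bigl(1+\sqrt{\nu/k}\bigr),\qquad\xi_n\approx\mathcal N(0,\nu M).\tag{2.3}$$
*Hence $\sqrt{k\nu}(\widehat\theta-\theta_0)\approx\mathcal N(0,\nu M)$ if $\nu=o(k)$. If $\liminf|b_n|>0$, this condition is also necessary.*

Part (i) places no restriction on $d$, on $q$ or on the dependence between the variables. If $\nu$ can be taken large, however, then $M=O(1/\nu)$, and the relevant statement is (ii). In $b_n$, the term $\beta$ comes from the ranks and $\zeta$ from the continuous updating.

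For the recentred estimator we need smoothness in the parameter.

**(A3)** For $x$ supported on any $J_m$ and $\theta,\theta'\in\Theta_0$, we have $|\ell(x;\theta)-\ell(x;\theta')|\le K|x||\theta-\theta'|$. Moreover, one of the following holds.

- **(a)** $k\to\infty$; the gradients $\nabla_\theta\ell$ exist and are equicontinuous on $\mathcal C_m\times\Theta_0$; and $\chi_{jj'}\le1-1/K$ for distinct $j,j'\in J_m$. In this case put $\Gamma=\dot L$.
- **(b)** $k$ is fixed; the gradients $\nabla_\theta\ell$ exist and are equicontinuous on $[0,1]^{J_m}\times\Theta_0$; and $q^{-1}A^T\Gamma$ has a bounded inverse. Here $\Gamma$ is the derivative of $L^*$, which exists by Lemma A.5.

Let $\Sigma_n=k\operatorname{Cov}(\widehat L)$ and $M^*=(A^T\Gamma)^{-1}A^T\Sigma_nA(\Gamma^TA)^{-1}$.

**Theorem 2.4 (The recentred estimator).** *Assume (A1)–(A3), (D), $k\nu\to\infty$ and $\delta_n^*\to0$.*

*(i) There is a fixed ball around $\theta_0$ in which (2.2) has exactly one solution $\widetilde\theta$, with probability tending to one, and*
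$$\widetilde\theta-\theta_0=O_p\bigl((k\nu)^{-1/2}+\delta_n^*\bigr).$$

*(ii) If $\sqrt{k\nu}\,\delta_n^*\to0$, and if either $\nu\to\infty$ or (S$_1$) holds, then*
$$\sqrt{k\nu}\,(\widetilde\theta-\theta_0)\approx\mathcal N(0,\nu M^*).$$
*In case (a) and under (S$_1$), moreover, $\nu(M^*-M)\to0$.*

In case (a), Theorem 2.2 identifies $\widetilde\theta$ as the solution nearest to $\widehat\theta$. The last assertion shows that recentring does not increase the asymptotic variance. In particular, weights satisfying (A2) with $\Omega=\Sigma^{-1}$ still give the optimal matrix $(\dot L^T\Sigma^{-1}\dot L)^{-1}$ of EKS.

**Remark 2.1.** Suppose that $\nu\asymp d\le n^{2\kappa}$ and $\delta_n^*=O((k/n)^\kappa)$. With $k\asymp(n^{2\kappa}/d)^{1/(1+2\kappa)}$, the error of $\widetilde\theta$ is $O_p((nd)^{-\kappa/(1+2\kappa)})$. This is the classical rate with $n$ replaced by $nd$.

**Remark 2.2.** Where $\ell$ has no partial derivatives, the limit of $\widehat L_m$ is in general not Gaussian (Bücher et al., 2014). Theorem 2.4 covers such points if $\nu\to\infty$. For instance, $\ell(x;\theta)=\theta\max(x_1,x_2)+(1-\theta)(x_1+x_2)$ with $0<\theta_0<1$ satisfies the model conditions in (A3)(a) at $(1,1)$, but not (S$_1$).

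### 2.4 Confidence regions and goodness-of-fit testing

If $\nu\to\infty$, covariances can be estimated from the residuals $\widetilde D=\widehat L-L^*(\widetilde\theta)$. Let $\mathcal E$ be a non-random symmetric set of pairs $(m,l)$ with at most $h_nq/\nu$ pairs for each $m$, such that
$$h_n=o(\nu^{1/6}),\qquad\frac\nu q\max_m\sum_{l:(m,l)\notin\mathcal E}\tau_{ml}\to0.\tag{2.4}$$
Put $\widehat\Sigma_{ml}=k\widetilde D_m\widetilde D_l\mathbf 1\{(m,l)\in\mathcal E\}$.

To test the model, choose a $q\times s$ matrix $Q$ of contrasts, with $s$ fixed and bounded entries. Put
$$P=\Gamma(A^T\Gamma)^{-1}A^T,\qquad M_Q=q^{-2}Q^T(I-P)\Sigma_n(I-P)^TQ.$$
Define $\widehat M^*$ and $\widehat M_Q$ by replacing $\Sigma_n$ with $\widehat\Sigma$ and evaluating $A$ and $\Gamma$ at $\widetilde\theta$.

**Corollary 2.5.** *Assume the conditions of Theorem 2.4(ii), $\nu\to\infty$ and (2.4). If the eigenvalues of $\nu M^*$, respectively $\nu M_Q$, stay away from zero, then*
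$$k(\widetilde\theta-\theta_0)^T(\widehat M^*)^{-1}(\widetilde\theta-\theta_0)\xrightarrow{d}\chi^2_p,\qquad\text{respectively}\qquad kq^{-2}\widetilde D^TQ\widehat M_Q^{-1}Q^T\widetilde D\xrightarrow{d}\chi_s^2.$$

## 3 Examples

### 3.1 Logistic model

Let $\ell(x;\theta)=(\sum_jx_j^{1/\theta})^\theta$ with $0<\theta<1$. Match all pairwise extremal coefficients, with $\Omega=I$. Then $L_m(\theta)=2^\theta$, and (A1), (A2) and (S$_1$) hold. If $k\to\infty$ and $\sqrt k\delta_n\to0$, Theorem 2.3(i) applies to every sequence $d$. This agrees with the simulations of EKS, in which the error hardly changes with the dimension.

### 3.2 Brown–Resnick process

Consider the Brown–Resnick model (Kabluchko et al., 2009) with semi-variogram $\gamma(s)=(\|s\|/\rho)^\alpha$ and $\theta=(\alpha,\rho)\in\Theta=(0,2)\times(0,\infty)$. For two sites at distance $h$,
$$\ell(x,y)=x\,\Phi\Bigl(\lambda_h+\frac{\log(x/y)}{2\lambda_h}\Bigr)+y\,\Phi\Bigl(\lambda_h+\frac{\log(y/x)}{2\lambda_h}\Bigr),\qquad\lambda_h^2=\tfrac12(h/\rho)^\alpha,$$
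where $\Phi$ is the standard normal distribution function.

Take a square unit grid with $d\to\infty$ sites. As in EKS, match the extremal coefficients $2\Phi(\lambda_h)$ of the $q\sim4d$ pairs at distance $1$ or $\sqrt2$, with $\Omega=I$. Let $b\ne0$ solve the two equations
$$\nabla_\theta\{2\Phi(\lambda_h)\}\,b=\frac{\Phi'(\lambda_h)\{2\Phi(\lambda_h)-1\}}{2\lambda_h},\qquad h\in\{1,\sqrt2\},\tag{3.1}$$
at $\theta_0$. For $\theta_0=(1,1)$, this vector is about $(-0.28,-0.52)$.

**Corollary 3.1.** *Suppose that $F$ has the Brown–Resnick copula, or that it has the Brown–Resnick tail dependence function and $d(\delta_n+k/n)\to0$. Then the eigenvalues of $qM$ stay away from zero and infinity, and the following statements hold.*

*(i) Let $k\to\infty$ and $\sqrt{kd}\,\delta_n\to0$. Then $\sqrt kM^{-1/2}(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I_2)$ if and only if $d=o(k)$. If $d/k\to\infty$, then $k(\widehat\theta-\theta_0)\xrightarrow{p}b$.*

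*(ii) Let $k$ be fixed or tend to infinity, and let $\sqrt{kd}\,\delta_n^*\to0$. With probability tending to one, (2.2) has exactly one solution in $\Theta$, and $\sqrt{kq}(\widetilde\theta-\theta_0)\approx\mathcal N(0,qM^*)$. If $k\to\infty$, then $\sqrt kM^{-1/2}(\widetilde\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I_2)$.*

For the Brown–Resnick copula with arbitrary continuous margins, $\delta_n^*=0$. Part (ii) then holds for every sequence $d\to\infty$, even with $k=1$.

## A Proofs

The letter $C$ denotes constants that do not depend on $n$ or on the indices of points and variables, and $n$ is taken sufficiently large. A statement holds uniformly in $m$ if it holds along every sequence $m=m_n$.

View $(U_{ij})$ as an array with $n$ rows. Almost surely, no column contains ties. Put $a_m=kc_m$. Then $N_m=k\widehat L_m$ counts the rows that contain, for some $j\in J_m$, one of the $a_{mj}$ smallest entries of column $j$. For $j\in J_m$, let $T_{mj}$ be the $a_{mj}$th smallest of $U_{1j},\dots,U_{n-1,j}$. Put
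$$V_m=nT_m/k,\qquad Y=\sqrt k(\widehat L-\mathbb E\widehat L),\qquad\Delta=\mathbb E\widehat L-L(\theta_0).$$

**Lemma A.1.** *The following statements hold for every law of the rows with uniform margins.*

*(i) $\mathbb EV_m=c_m$ and $\mathbb E|V_m-c_m|^4\le Ck^{-2}$. If the vector $T$ consists of at most $K$ of the variables $T_{mj}$, then $\mathbb Ew(T)\le Ck/n$.*

*(ii) $\mathbb E\widehat L_m=(n/k)\mathbb EH(T_m)$ and $\mathbb E|N_m-nH(a_m/n)|^4\le Ck^2$. In particular, $\mathbb EY_m^4\le C$.*

*(iii) The first $n-1$ rows determine an integer $N_m^\circ$ and a family $\mathcal I_m$ of disjoint non-empty subsets of $J_m$ such that, with $S=\{j\in J_m:U_{nj}\le T_{mj}\}$,*
$$N_m=N_m^\circ+\mathbf 1\{S\ne\emptyset\}-\sum_{I\in\mathcal I_m}\mathbf 1\{I\subset S\}.\tag{A.1}$$
*Adding one element to $S$ changes the right-hand side by at most one.*

*Proof.* (i) Write $a=a_{mj}$, and let $\Xi_i$ be the partial sums of independent unit exponential variables. Then $T_{mj}$ has the law of $\Xi_a/\Xi_n$, which is independent of $\Xi_n$. So $nT_{mj}$ has the law of $\mathbb E[\Xi_a\mid\Xi_a/\Xi_n]$. Its mean is $a$, and Jensen's inequality gives
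$$\mathbb E(nT_{mj}-a)^4\le3a^2+6a,\qquad\mathbb Ee^{V_{mj}/2}\le\{1-1/(2k)\}^{-a}\le2^K.$$
For the last claim, use $xe^{x/4}\le4e^{x/2}$.

(ii) Row $n$ is counted exactly when $S\neq\emptyset$, which gives the mean by exchangeability. In column $j$, the set of rows with the $a_{mj}$ smallest entries and the set of rows with entries at most $a_{mj}/n$ are nested. Their symmetric difference therefore has size $|\mathrm{Bin}(n,a_{mj}/n)-a_{mj}|$. So $N_m$ differs from a $\mathrm{Bin}(n,H(a_m/n))$ variable by at most a sum of $K$ such terms. All these binomial variables have mean at most $K^2k$, and hence fourth central moment at most $Ck^2$.

(iii) Let $N_m^\circ$ be the count based on the first $n-1$ rows. For $i<n$, put $I_i=\{j\in J_m:U_{ij}\le T_{mj}\}$. Let $\mathcal I_m$ consist of the non-empty $I_i$ such that $U_{ij}=T_{mj}$ for all $j\in I_i$. These sets are disjoint.

When row $n$ is added, it displaces the entry $T_{mj}$ from the $a_{mj}$ smallest entries in each column $j\in S$, and it changes nothing in the other columns. Thus row $i$ ceases to be counted exactly when it contributes a set $I_i$ to $\mathcal I_m$ and $I_i\subset S$. This proves (A.1). Adding an element to $S$ raises each of the last two terms, before subtraction, by zero or one. ∎

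Let $P_0,P_1$ be row laws with uniform margins, and let $\mathbb E_s$ denote expectation for independent rows with law $P_s=(1-s)P_0+sP_1$. For a bounded symmetric function $g$ of the rows, differentiating the polynomial $s\mapsto\mathbb E_sg$ gives
$$\mathbb E_1g-\mathbb E_0g=n\int_0^1\mathbb E_s\int g(U_1,\dots,U_{n-1},u)\,(P_1-P_0)(du)\,ds.\tag{A.2}$$
Let $G$ be the function $H$ of $P_1$ minus that of $P_0$, and put $G_I(u)=\sum_{\emptyset\ne I'\subset I}(-1)^{|I'|+1}G(u_{I'})$. As the margins agree, $G_I=0$ for singletons $I$. By (A.1), (A.2) and inclusion–exclusion,
$$\mathbb E_1\widehat L_m-\mathbb E_0\widehat L_m=\frac nk\int_0^1\mathbb E_s\Bigl[G(T_m)-\sum_{I\in\mathcal I_m,\ |I|\ge2}G_I(T_m)\Bigr]ds.\tag{A.3}$$

**Lemma A.2.** *Let $\mathcal M,\mathcal M'\subset\{1,\dots,q\}$ be such that $J_m\cap J_l=\emptyset$ for all $m\in\mathcal M$ and $l\in\mathcal M'$. Let $g$ and $g'$ be functions of $(Y_m)_{m\in\mathcal M}$ and $(Y_l)_{l\in\mathcal M'}$, with coordinatewise Lipschitz constants $g_m$ and $g'_l$. Then*
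$$|\operatorname{Cov}(g,g')|\le C\sum_{m\in\mathcal M}\sum_{l\in\mathcal M'}g_mg'_l\tau_{ml}.$$

*Proof.* Let $P_1$ be the true row law. Under $P_0$, let the two groups of columns be independent, each with its true law. Apply (A.2) to $gg'$. The left-hand side is $\operatorname{Cov}(g,g')$. The inner integral is the covariance of $g$ and $g'$ when the first $n-1$ rows are held fixed and the last row $u$ has law $P_1$.

By (A.1), $g$ is then a function of the indicators $\mathbf 1\{u_j\le T_{mj}\}$, and switching one of them changes $g$ by at most $k^{-1/2}g_m$. Put
$$\bar g=k^{-1/2}\sum_{m\in\mathcal M}\sum_{j\in J_m}g_m\mathbf 1\{u_j\le T_{mj}\},$$
and define $\bar g'$ likewise. After subtracting constants, $|g|\le\bar g$ and $|g'|\le\bar g'$. So the inner integral is at most $\mathbb E[\bar g\bar g']+\mathbb E\bar g\,\mathbb E\bar g'$ in absolute value, the expectations being over $u$.

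In the associated case we use the argument of Newman (1980). The four functions $\bar g\pm g$ and $\bar g'\pm g'$ are non-increasing in $u$, so their covariances are non-negative. Adding these inequalities in pairs bounds the absolute value of the inner integral by $\operatorname{Cov}(\bar g,\bar g')$.

In both cases the bound equals
$$k^{-1}\sum_{m,l}g_mg'_l\sum_{j\in J_m,\,j'\in J_l}\psi_{jj'}(T_{mj},T_{lj'}).$$
By Lemma A.1(i), $\mathbb E_s\psi_{jj'}(T_{mj},T_{lj'})\le C(k/n)\|\psi_{jj'}\|_*$. Insert this in (A.2). ∎

**Lemma A.3.** *Assume (D).*

*(i) $|(\Sigma_n)_{ml}|\le C\tau_{ml}$ and $\max_m\sum_l\tau_{ml}\le Cq/\nu$. Hence $\operatorname{Var}(q^{-1}v^TY)\le C|v|^2/\nu$ for $v\in\mathbb R^q$.*

*(ii) For symmetric matrices $R$, $\ q^{-1}\mathbb E|Y^TRY-\operatorname{tr}(R\Sigma_n)|\le C\|R\|_\infty\nu^{-1/6}$.*

*(iii) If $\nu\to\infty$ and $|v|\le C\sqrt\nu/q$, then $v^TY\approx\mathcal N(0,v^T\Sigma_nv)$.*

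*Proof.* (i) For disjoint supports, use Lemma A.2. Otherwise, use $\tau_{ml}\ge1$ and the moment bound. For the row sums, fix $\varepsilon\le1$ with $\limsup_n\omega_n(\varepsilon)<\infty$ and note that $\tau_{ml}\le(2K^2/\varepsilon)\min(\tau_{ml},\varepsilon)$.

(ii) Let $\bar Y_m=\max(-h,\min(Y_m,h))$, with $h\ge1$. The fourth moments give $\mathbb E|Y_mY_l-\bar Y_m\bar Y_l|\le C/h$. As in (i),
$$|\operatorname{Cov}(\bar Y_m\bar Y_l,\bar Y_{m'}\bar Y_{l'})|\le Ch^4(\tau_{mm'}+\tau_{ml'}+\tau_{lm'}+\tau_{ll'}).$$
Thus $\operatorname{Var}(\bar Y^TR\bar Y)\le Ch^4\|R\|_\infty^2q^2/\nu$. The quantity in (ii) is therefore at most $C\|R\|_\infty(h^{-1}+h^2\nu^{-1/2})$. Take $h=\nu^{1/6}$.

(iii) We use the method of Bolthausen (1982). Put $S=v^TY$, $\sigma^2=\operatorname{Var}S\le C$ and $\varphi(t)=\mathbb Ee^{itS}$. For $0<\varepsilon<1$, let
$$S_m=\sum_{l:\tau_{ml}>\varepsilon}v_lY_l,\qquad R_{ml}=v_mv_l\mathbf 1\{\tau_{ml}>\varepsilon\}.$$
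The sum $S_m$ has at most $Cq/(\nu\varepsilon)$ terms, including all $l$ with $J_l\cap J_m\ne\emptyset$. Since $e^{itS}=e^{it(S-S_m)}+itS_me^{itS}+O(t^2S_m^2)$,
$$\varphi'(t)=i\sum_mv_m\mathbb E[Y_me^{it(S-S_m)}]-t\,\mathbb E[Y^TRY\,e^{itS}]+O\Bigl(t^2\sum_m|v_m|\,\mathbb E[|Y_m|S_m^2]\Bigr).$$
The first term is $O(|t|\omega_n(\varepsilon))$, by Lemma A.2 applied to real and imaginary parts. The last term is $O(t^2\varepsilon^{-2}\nu^{-1/2})$, by the moment bound. For the middle term, $\|R\|_\infty\le C/(q\varepsilon)$, so that (i) and (ii) give
$$\mathbb E|Y^TRY-\sigma^2|\le C\{\omega_n(\varepsilon)+\varepsilon^{-1}\nu^{-1/6}\}.$$
Let $n\to\infty$ and then $\varepsilon\downarrow0$. It follows that $\varphi'(t)+t\sigma^2\varphi(t)\to0$ locally uniformly. Multiplying by $e^{\sigma^2t^2/2}$ and integrating gives $\varphi(t)-e^{-\sigma^2t^2/2}\to0$. ∎

**Lemma A.4.** *Assume $k\to\infty$, (S$_1$) and $\sqrt k\min(\delta_n,\delta_n^*)\to0$.*

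*(i) $\max_{m,l}|(\Sigma_n-\Sigma)_{ml}|\to0$.*

*(ii) $|\Delta|=O(\delta_n)+o(k^{-1/2})$. Under (S$_2$), $|\Delta-\beta/k|=O(\delta_n)+o(1/k)$.*

*(iii) Under (D), $(\nu/q)\|\Sigma_n-\Sigma\|_\infty\to0$, and Lemma A.3(iii) holds without the condition $\nu\to\infty$.*

*Proof.* We first prove the classical linearization (Einmahl et al., 2012) in $L^2$, uniformly in $m$. Take any sequence $m=m_n$, drop it from the notation, and put $u^0=a/n$. For non-empty $I\subset J$, let
$$Z_I(u)=k^{-1/2}\sum_{i=1}^n\bigl(\mathbf 1\{U_{ij}\le u_j\text{ for some }j\in I\}-H(u_I)\bigr).$$
For fixed $h,\eta>0$, cover the cube $|u-u^0|\le h\sqrt k/n$ by a grid of mesh at most $\eta\sqrt k/n$ with a bounded number of points. At each grid point, $Z_I(u)-Z_I(u^0)$ has variance $O(k^{-1/2})$. The counts are monotone in $u$ and $H$ is 1-Lipschitz in each coordinate. So the supremum of $|Z_I(u)-Z_I(u^0)|$ over the cube exceeds the maximum over the grid by at most $K\eta$. Since $|T-u^0|=O_p(\sqrt k/n)$, we obtain $Z_I(T)=Z_I(u^0)+o_p(1)$.

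For $I=\{j\}$, the count at $T$ is $a_j$ or $a_j+1$. Hence
$$\sqrt k(V_j-c_j)=-Z_{\{j\}}(u^0)+o_p(1).\tag{A.4}$$
For $I=J$, the count at $T$ differs from $N$ by at most $K$, by (A.1). Hence
$$k^{-1/2}\{N-nH(u^0)\}=Z_J(u^0)+nk^{-1/2}\{H(T)-H(u^0)\}+o_p(1).$$
On the right, replace $H$ by the nearer of $\ell$ and $H_{\theta_0}$, at a cost $o_p(1)$. By homogeneity and (S$_1$), the partial derivatives of either function on the segment from $u^0$ to $T$ are $\dot\ell_j(c)+o_p(1)$. By (A.4), the right-hand side is therefore $B_{n,m}+o_p(1)$, where
$$B_{n,m}=Z_J(u^0)-\sum_{j\in J}\dot\ell_j(c)Z_{\{j\}}(u^0).$$
The left-hand side, $B_{n,m}$ and the two main terms of (A.4) have bounded fourth moments, so both remainders tend to zero in $L^2$. After centring,
$$\max_m\mathbb E(Y_m-B_{n,m})^2\to0.\tag{A.5}$$

(i) The covariance of $Z_I(kx/n)$ and $Z_{I'}(ky/n)$, for bounded $x$ and $y$, is
$$\ell(x_I)+\ell(y_{I'})-\ell(x_I\vee y_{I'})+O(\delta_n+k/n).$$
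Since $\delta_n\to0$, the claim follows from (A.5).

(ii) By Lemma A.1, $\Delta_m=\mathbb E\ell(V)-\ell(c)+O(\delta_n)$. Expand $\ell$ around $c$ to order $i$ under (S$_i$). The remainder is at most $r(|V-c|)|V-c|^i$, for a bounded function $r$ that does not depend on $n$ or $m$ and has $r(0+)=0$. Outside $\mathcal C_m$, this follows from the Lipschitz property. By Lemma A.1(i), the remainder has expectation $o(k^{-i/2})$. The linear term has mean zero. Finally, (A.4) gives
$$k\operatorname{Cov}(V_j,V_{j'})=c_j+c_{j'}-\ell(c_je_j\vee c_{j'}e_{j'})+o(1).$$

(iii) A union bound gives $0\le\ell(x_I)+\ell(y_{I'})-\ell(x_I\vee y_{I'})\le K\sum_{j\in I,j'\in I'}\chi_{jj'}$ for $|x|,|y|\le K$. So $|\Sigma_{ml}|\le C\tau_{ml}$. With (i), we get $|(\Sigma_n-\Sigma)_{ml}|\le C\min(\tau_{ml},\varepsilon_n)$ for some $\varepsilon_n\to0$, and (D) gives the first claim.

For the second claim, it suffices to consider subsequences on which $\nu$ is bounded. Then $\sum_m|v_m|\le C$, and by (A.5) we may replace $v^TY$ with $\sum_mv_mB_{n,m}$. This is a sum of $n$ independent centred variables, each bounded by $Ck^{-1/2}$, and its variance is bounded. The Lindeberg theorem applies. ∎

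**Lemma A.5.** *We have $|\mathbb E\widehat L-L^*(\theta_0)|\le C\delta_n^*$. Assume (A3), without the invertibility requirement. In case (b), $L^*$ is differentiable in the interior of $\Theta_0$. In both cases $\Gamma$ has bounded entries, and for every $\eta>0$ there is $\varepsilon>0$ such that, for large $n$ and all $\theta,\theta'$ within distance $\varepsilon$ of $\theta_0$,*
$$|L^*(\theta)-L^*(\theta')-\Gamma(\theta-\theta')|\le\eta|\theta-\theta'|.\tag{A.6}$$

*Proof.* The first claim follows from (A.3) with $G=H-H_{\theta_0}$ and Lemma A.1(i).

For (A.6), take any subsequence of $n$, any $m=m_n$ and any sequences $\theta\ne\theta'$ tending to $\theta_0$. Put $e=(\theta-\theta')/|\theta-\theta'|$. It suffices to show, along a further subsequence, that
$$\{L_m^*(\theta)-L_m^*(\theta')\}/|\theta-\theta'|-\Gamma_me\to0,\tag{A.7}$$
where $\Gamma_m$ is row $m$ of $\Gamma$. We again drop $m$ where possible.

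Apply (A.3) with $G=H_\theta-H_{\theta'}$. From (A3), $\ell(x;\theta)\ge|x|$ and $ze^{-z}\le1-e^{-z}$, we get $|G(u)|\le K|u||\theta-\theta'|$. The integrand in (A.3), multiplied by $n/(k|\theta-\theta'|)$, is thus bounded by $C|V|$ and is uniformly integrable. By homogeneity and the mean value theorem,
$$\frac{n\,G(kx/n)}{k|\theta-\theta'|}=\nabla_\theta\ell(x;\theta_0)e+o(1).\tag{A.8}$$
This holds uniformly for $|x-c|\le1/(4K)$ in case (a), and uniformly on bounded subsets of $[0,\infty)^J$ in case (b).

*Case (a).* Since $V-c\to0$ in probability, the term $G(T)$ contributes $\Gamma_me+o(1)$. It remains to show, uniformly in $s$, that $\mathcal I$ contains only singletons with probability tending to one. If it contains a larger set, one row carries both $T_j$ and $T_{j'}$ for some $j\ne j'$. Suppose that $c_j\le c_{j'}$. Then
$$\ell(c_{\{j,j'\}})-c_j\ge c_j(1-\chi_{jj'})\ge K^{-2}.$$
For $|x-c|\le1/(6K^2)$, the probability
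$$\pi=P_s[U_{1j'}\le kx_{j'}/n\mid U_{1j}>kx_j/n]=\frac kn\{\ell(x_{\{j,j'\}})-x_j+o(1)\}$$
therefore lies between $k/(Cn)$ and $Ck/n$.

Condition on row $i<n$ having entries $kx_j/n$ and $kx_{j'}/n$ and carrying $T_j$. Among the first $n-1$ rows, the number lying below row $i$ in column $j'$ is then the sum of a $\mathrm{Bin}(n-1-a_j,\pi)$ variable and an independent variable. The atoms of a binomial law are bounded by a constant divided by its standard deviation. So this number equals $a_{j'}-1$ with probability at most $Ck^{-1/2}$. Exactly one row carries $T_j$. Hence the probability that this row also carries $T_{j'}$ is at most
$$Ck^{-1/2}+P_s[|V-c|>1/(6K^2)],$$
which tends to zero. This proves (A.7).

*Case (b).* For fixed $n$, the pair $(T,\mathcal I)$ is a continuous function of the sample wherever there are no ties, and the row law is weakly continuous in the parameter. Letting one parameter tend to the other in (A.3) therefore shows that $L^*$ is differentiable. With $\dot H=\nabla_\theta H_\theta|_{\theta_0}$,
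$$\Gamma_m=\frac nk\,\mathbb E_{\theta_0}\Bigl[\dot H(T)-\sum_{I\in\mathcal I,\ |I|\ge2}\dot H_I(T)\Bigr].\tag{A.9}$$
The function $\dot He$ satisfies the same bound and the same expansion (A.8) as $G/|\theta-\theta'|$. In particular, $\Gamma$ has bounded entries.

Pass to a subsequence on which $J$, after relabelling, and $a$ are constant. By the Arzelà–Ascoli theorem and homogeneity, we may also assume that $\ell$ and $\nabla_\theta\ell(\cdot\,;\theta_0)e$ converge locally uniformly on $[0,\infty)^J$. The functions $x\mapsto nH(x/n)$ belonging to $P_s$, for any $s$, and to $H_{\theta_0}$ then have the same continuous limit.

The corresponding intensity measures on $[0,\infty]^J\setminus\{(\infty,\dots,\infty)\}$ thus converge vaguely to one limit. By Resnick (1987, Proposition 3.21), the point process of the vectors $(nU_{ij})_{j\in J}$, $i<n$, converges under each of these laws to the same Poisson process. Its coordinate projections on $[0,\infty)$ are unit-rate Poisson processes and have no ties. Hence $(V,\mathcal I)$ is an almost surely continuous functional, with the same limit law in all cases. By (A.8) and uniform integrability, the two terms in (A.7) have the same limit. ∎

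*Proof of Proposition 2.1.* For $\nu=1$, we have $\omega_n(\varepsilon)\le\varepsilon$. For $\nu=q$, the assumption on the supports gives
$$\omega_n(\varepsilon)\le K^2\max_j\sum_{j'}\min(\|\psi_{jj'}\|_*,\varepsilon).$$
The term $j'=j$ is at most $\varepsilon$. For $j\neq j'$, the function $x+y-\ell(xe_j+ye_{j'})$ is non-decreasing and homogeneous, so it is at most $\chi_{jj'}\max(x,y)$. For general $F$, this gives $\|\psi_{jj'}\|_*\le\chi_{jj'}+\delta_n+2k/n$.

Extreme value distributions are associated (Marshall and Olkin, 1983). For them, with $x=-\log(1-s)$, $y=-\log(1-t)$ and $z=\max(x,y)$,
$$\psi_{jj'}(s,t)=e^{-\ell(xe_j+ye_{j'})}-e^{-x-y}\le\chi_{jj'}ze^{-z}\le\chi_{jj'}\max(s,t).$$
In both cases, (D) follows from (2.1). ∎

*Proof of Theorem 2.2.* We follow the argument of EKS, with $f$ divided by $q$. By Lemma A.1, $|\Delta|\le C(\delta_n+k^{-1/2})$. Since $D(\theta_0)=k^{-1/2}Y+\Delta$, we have $q^{-1}\mathbb E\|D(\theta_0)\|^2\to0$. The spectral norm of a symmetric matrix is bounded by $\|\cdot\|_\infty$, so $f(\theta_0)/q\xrightarrow{p}0$. On the other hand,
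$$f(\theta)/q\ge(Kq)^{-1}\bigl(\|L(\theta)-L(\theta_0)\|-\|D(\theta_0)\|\bigr)^2.$$
Fix a small $\varepsilon>0$. By (A2) and continuity, with probability tending to one, minimizers exist and all lie within distance $\varepsilon$ of $\theta_0$.

Put $\mathcal H=q^{-1}A^T\dot L$, whose eigenvalues are at least $K^{-2}$. The Hessian of $f/q$ is $2q^{-1}A(\theta)^T\dot L(\theta)$ plus terms that contain $D(\theta)$ once or twice. By the Cauchy–Schwarz inequality, these terms are $O(r+r^2)$, where $r=q^{-1/2}\|D(\theta)\|\le C|\theta-\theta_0|+o_p(1)$. Hence
$$\sup_{|\theta-\theta_0|\le\varepsilon}|q^{-1}\nabla^2f(\theta)-2\mathcal H|\le C\varepsilon+o_p(1).\tag{A.10}$$
For small $\varepsilon$, the function $f$ is thus strictly convex on this ball with probability tending to one. ∎

*Proof of Theorem 2.3.* Write $D=D(\theta_0)$ and $\Omega_i=\partial\Omega/\partial\theta_i$. Integrate the Hessian along the segment from $\theta_0$ to $\widehat\theta$. By (A.10),
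$$\widehat\theta-\theta_0=\{\mathcal H^{-1}+o_p(1)\}\,q^{-1}\bigl\{A^TD-\tfrac12(D^T\Omega_iD)_{i=1}^p\bigr\}.\tag{A.11}$$
The entries of $A$ are bounded. By Lemma A.4(iii) and the Cramér–Wold device,
$$\xi_n:=\sqrt\nu\,\mathcal H^{-1}q^{-1}A^TY\approx\mathcal N(0,\nu M).$$
In part (i), $|\Delta|=o(k^{-1/2})$ and $q^{-1}D^T\Omega_iD=O_p(1/k)$, which proves the claim.

In part (ii), $\beta$ and $\zeta/q$ are bounded, and hence so is $b_n$. By Lemma A.4(ii),
$$\sqrt{k\nu}\,q^{-1}A^T\Delta=\sqrt{\nu/k}\;q^{-1}A^T\beta+o\bigl(1+\sqrt{\nu/k}\bigr).$$
By Lemmas A.3(i), A.3(ii) and A.4(i),
$$\sqrt{k\nu}\,q^{-1}D^T\Omega_iD=\sqrt{\nu/k}\,\{\zeta_i/q+o(1)+O_p(\nu^{-1/6})\}+O_p(|\Delta|)+O(\sqrt{k\nu}|\Delta|^2).$$
Here $|\Delta|=O(1/k+\delta_n)$ and $\sqrt{\nu/k}\,\nu^{-1/6}=k^{-1/6}(\nu/k)^{1/3}$. All remainders are therefore $o_p(1+\sqrt{\nu/k})$, and (A.11) gives (2.3).

Finally, suppose that $\liminf|b_n|>0$ and $\nu/k\not\to0$. Along a subsequence, $\nu M$ and $b_n$ converge and $\nu/k$ has a limit in $(0,\infty]$. By (2.3), either the limit law has a non-zero mean or the sequence is not tight. ∎

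*Proof of Theorem 2.4.* Put $\Psi(\theta)=q^{-1}A(\theta)^T\{\widehat L-L^*(\theta)\}$ and $\mathcal J=q^{-1}A^T\Gamma$. In both cases of (A3), $\mathcal J^{-1}$ is bounded.

By (A2), the entries of $A_i(\theta)=\partial A(\theta)/\partial\theta_i$ are bounded and equicontinuous. For each $\theta$, Lemma A.3(i) gives $k^{-1/2}q^{-1}A_i(\theta)^TY=O_p((k\nu)^{-1/2})$. Since $q^{-1}\sum_m|Y_m|=O_p(1)$, a finite covering of $\Theta_0$ yields
$$\sup_{\theta\in\Theta_0}|k^{-1/2}q^{-1}A_i(\theta)^TY|=o_p(1).\tag{A.12}$$

Let $0<\eta<1$ and choose $\varepsilon\le\eta$ as in Lemma A.5. For $\theta,\theta'$ within distance $\varepsilon$ of $\theta_0$, write
$$\Psi(\theta)-\Psi(\theta')=-q^{-1}A(\theta)^T\{L^*(\theta)-L^*(\theta')\}+q^{-1}\{A(\theta)-A(\theta')\}^T\{\widehat L-L^*(\theta')\}.$$
By Lemma A.5, $|\widehat L-L^*(\theta')-k^{-1/2}Y|\le C(\delta_n^*+\varepsilon)$. With (A.6) and (A.12), we obtain, uniformly on the ball,
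$$|\Psi(\theta)-\Psi(\theta')+\mathcal J(\theta-\theta')|\le\{C\eta+o_p(1)\}|\theta-\theta'|.\tag{A.13}$$
Moreover,
$$\Psi(\theta_0)=k^{-1/2}q^{-1}A^TY+O(\delta_n^*)=O_p\bigl((k\nu)^{-1/2}+\delta_n^*\bigr)=o_p(1).$$

Fix a small $\eta$. With probability tending to one, $\theta\mapsto\theta+\mathcal J^{-1}\Psi(\theta)$ has Lipschitz constant at most $1/2$ and maps the ball into itself. Its unique fixed point $\widetilde\theta$ satisfies $|\widetilde\theta-\theta_0|\le2|\mathcal J^{-1}\Psi(\theta_0)|$. This proves (i).

Under the conditions of (ii), since $\eta$ in (A.13) is arbitrary,
$$\sqrt{k\nu}\,(\widetilde\theta-\theta_0)=\sqrt\nu\,\mathcal J^{-1}q^{-1}A^TY+o_p(1).\tag{A.14}$$
If $\nu\to\infty$, apply Lemma A.3(iii). Otherwise we are in case (a) and (S$_1$) holds, so Lemma A.4(iii) applies. That lemma also gives $\nu(M^*-M)\to0$. ∎

*Proof of Corollary 2.5.* By Lemma A.5 and (A.14),
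$$|\sqrt k\widetilde D-(I-P)Y|=o_p(\nu^{-1/2}),\qquad|\sqrt k\widetilde D-Y|=O_p(\nu^{-1/2}).$$
The matrix $(I-P)^TQ$ has bounded entries. Lemma A.3(iii) therefore gives $\sqrt{k\nu}\,q^{-1}Q^T\widetilde D\approx\mathcal N(0,\nu M_Q)$.

Let $v,v'$ be columns of $A$ or $Q$, and let $\widetilde v,\widetilde v'$ be their values at $\widetilde\theta$. By the second bound above and the moment bounds,
$$\nu q^{-2}\widetilde v^T\widehat\Sigma\widetilde v'=\nu q^{-2}\sum_{(m,l)\in\mathcal E}v_mv'_lY_mY_l+O_p(h_n\nu^{-1/2}).$$
By Lemma A.3(ii), the first term on the right differs from its mean by $O_p(h_n\nu^{-1/6})$. By (2.4), that mean is $\nu q^{-2}v^T\Sigma_nv'+o(1)$.

The entries of $A$ and $\Gamma$ are estimated uniformly consistently, by (A2) and (A.6). Hence $\nu(\widehat M^*-M^*)$ and $\nu(\widehat M_Q-M_Q)$ tend to zero in probability, and both limits follow. ∎

*Proof of Corollary 3.1.* The coefficients $\chi=2-2\Phi(\lambda_h)$ are summable over $\mathbb Z^2$, so (D) holds with $\nu=q$ by Proposition 2.1. The map $\theta\mapsto(\lambda_1,\lambda_{\sqrt2})$ is a diffeomorphism onto its image, and each of the two distances accounts for asymptotically half of the pairs. This gives (A2).

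Condition (S$_2$) is immediate. At $(1,1)$ we have $\ddot\ell_{11}=\ddot\ell_{22}=-\ddot\ell_{12}=\Phi'(\lambda_h)/(2\lambda_h)$. So $\beta_m$ is the right-hand side of (3.1), and $b_n=b$. The smoothness requirements in (A3) follow from
$$\frac{\partial\ell}{\partial\lambda}(x,y)=2\sqrt{xy}\,\Phi'(\lambda)\exp\Bigl\{-\frac{\log^2(x/y)}{8\lambda^2}\Bigr\}.\tag{A.15}$$

For a pair $J$ we have $G_J=-G$, so the integrand in (A.3) is $(1+\mathbf 1\{J\in\mathcal I\})G(T)$. Since (A.15) is positive, $L_m^*(\theta)=g_n(\lambda_h)$ for a strictly increasing function $g_n$. The two distinct rows of $\dot L(\theta)$ are linearly independent. Equation (2.2) thus says that, for each $h$, the average of the corresponding $\widehat L_m$ equals $g_n(\lambda_h)$. It has at most one solution in $\Theta$.

For fixed $k$, the vector $V$ lies in a fixed compact subset of $(0,\infty)^2$ with probability at least $1/2$. By (A.9) and (A.15), $g_n'(\lambda_h)$ stays away from zero. Each row of $\Gamma$ is then a multiple of the corresponding row of $\dot L$, by a positive factor that stays away from zero. So $q^{-1}\dot L^T\Gamma$ has a bounded inverse.

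In view of Theorems 2.3 and 2.4, it remains to bound the eigenvalues of $qM$. The upper bound follows from $|\Sigma_{ml}|\le C\tau_{ml}$. For the lower bound, we show that $v^T\Sigma v\ge\|v\|^2/C$. Let $\mu$ be the exponent measure, and let $S$ be the set of grid sites at which a point exceeds level one. Then
$$v^T\Sigma v=\int\Bigl[\sum_mv_m\Bigl(\mathbf 1\{S\cap J_m\ne\emptyset\}-\sum_{j\in J_m}\dot\ell_j(c_m)\mathbf 1\{j\in S\}\Bigr)\Bigr]^2d\mu.$$
Put $y_j=\sum_{m:j\in J_m}v_m\{1-\dot\ell_j(c_m)\}$. The integrand equals $y_j^2$ on $\{S=\{j\}\}$ and $(y_j+y_{j'}-v_m)^2$ on $\{S=J_m\}$, where $J_m=\{j,j'\}$. Also,
$$v_m^2\le3\{y_j^2+y_{j'}^2+(y_j+y_{j'}-v_m)^2\},$$
and each site lies in at most eight pairs. So it suffices to bound the measures of these events from below.

Let $\epsilon$ be the centred Gaussian field with semi-variogram $\gamma$ and $\epsilon(0)=0$, and let $E$ be an independent unit exponential variable. By stationarity, the measures in question are at least the probabilities that
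$$\{s\in\mathbb Z^2:E+\epsilon(s)-\gamma(s)>0\}$$
equals $\{0\}$, or equals $\{0,s\}$ for a given neighbour $s$ of the origin.

These finitely many probabilities are positive. Indeed, as $\alpha<2$, the conditional variance of $\epsilon(s)$, $s\ne0$, given the values at all other lattice points is positive (Pitt, 1978, Lemma 7.1). Shifting finitely many of these values therefore preserves null sets. By the Borel–Cantelli lemma, $\epsilon(s)-\gamma(s)\to-\infty$ almost surely. So almost every realization is moved into any one of the events by one of countably many finitely supported integer shifts, and none of the events can be null. ∎

## References

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.* 10, 1047–1050.

Bücher, A., Y. Choi, K. Effertz and S. Volgushev (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

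Bücher, A., J. Segers and S. Volgushev (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. *Ann. Statist.* 42, 1598–1634.

Buhl, S. and C. Klüppelberg (2019). Generalised least squares estimation of regularly varying space-time processes based on flexible observation schemes. *Extremes* 22, 223–269.

Dombry, C., M. Ribatet and S. Stoev (2018). Probabilities of concurrent extremes. *J. Amer. Statist. Assoc.* 113, 1565–1582.

Drees, H. and X. Huang (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.* 64, 25–47.

Einmahl, J. H. J., A. Kiriliouk, A. Krajina and J. Segers (2016). An M-estimator of spatial tail dependence. *J. R. Stat. Soc. B* 78, 275–298.

Einmahl, J. H. J., A. Kiriliouk and J. Segers (2018). A continuous updating weighted least squares estimator of tail dependence in high dimensions. *Extremes* 21, 205–233. References are to arXiv:1601.04826.

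Einmahl, J. H. J., A. Krajina and J. Segers (2012). An M-estimator for tail dependence in arbitrary dimensions. *Ann. Statist.* 40, 1764–1793.

Gouriéroux, C., A. Monfort and E. Renault (1993). Indirect inference. *J. Appl. Econometrics* 8, S85–S118.

Gouriéroux, C., P. C. B. Phillips and J. Yu (2010). Indirect inference for dynamic panel models. *J. Econometrics* 157, 68–77.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72, 1295–1319.

Huang, X. (1992). *Statistics of Bivariate Extreme Values*. Ph.D. thesis, Erasmus University Rotterdam.

Kabluchko, Z., M. Schlather and L. de Haan (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2042–2065.

Lalancette, M., S. Engelke and S. Volgushev (2021). Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. *Ann. Statist.* 49, 2552–2576.

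Marshall, A. W. and I. Olkin (1983). Domains of attraction of multivariate extreme value distributions. *Ann. Probab.* 11, 168–177.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Oh, D. H. and A. J. Patton (2013). Simulated method of moments estimation for copula-based multivariate models. *J. Amer. Statist. Assoc.* 108, 689–700.

Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27, 309–330.

Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes*. Springer.
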